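# The Minimax Complexity of Distributed Stochastic Non-Convex Optimization with Sparse Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much sparse gradients can speed up distributed stochastic non-convex optimization. A network with $n$ nodes and diameter $D$ seeks an $\varepsilon$-stationary point of an average of smooth cost functions. Each sampled loss has a bounded gradient and involves at most $s$ of the $d$ coordinates. Without sparsity, the classical cost is $\varepsilon^{-4}/n+D\varepsilon^{-2}$ rounds. We give an algorithm and a lower bound for all randomized algorithms, which determine the optimal cost for every $s$, $n$ and $D$ up to a factor $\varepsilon^{-o(1)}$ in subpolynomial dimension. This cost is $\varepsilon^{-2}/n+D$ for $s\le2$, $\varepsilon^{-3}/n+D$ for $s=3$, and $\varepsilon^{-4}/n+D$ for $s=4$. For $s\ge5$ it is an explicit trade-off between sampling and communication. In higher dimension the lower bound persists, and the upper bound holds, up to logarithms, with $s+1$ in place of $s$. The algorithm is not computationally efficient.

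## I. Introduction

In many learning and estimation tasks, a data point involves only a few decision variables. Examples are regression with sparse features, ranking from pairwise comparisons, and estimation from relative measurements. For convex problems this sparsity has well-understood benefits. It motivated adaptive stepsizes [1] and lock-free parallel updates [2], and its minimax rates were found in [3].

The same motivation has been carried to non-convex problems over networks. Building on [4], Han, Liu, Lin and Xia [5] combined clipped adaptive stepsizes with gradient tracking for smooth heterogeneous costs with bounded, sparse stochastic gradients. Their guarantee is $O(1/T+\sigma^2)$, where $\sigma^2$ bounds the variance, and it does not depend on the sparsity. A provable advantage of coordinate-wise stepsizes was obtained in [6], for the $\ell_1$ norm of the gradient and at the usual exponent of $\varepsilon$.

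On the other hand, the limits without sparsity are known. Finding an $\varepsilon$-stationary point takes order $\varepsilon^{-2}$ exact gradients [7] or $\varepsilon^{-4}$ stochastic gradients of bounded variance [8]. Over a network, it takes order $\varepsilon^{-4}/n+D\varepsilon^{-2}$ rounds [9]. These stochastic lower bounds do not restrict the samples to be sparse and bounded.

A separate line of work uses exact oracles and a small ambient dimension. It includes trapping algorithms [10], [11], bounds on the number of parallel stages [12], and recursive lower-bound constructions in fixed dimension [13]. In our setting the oracle is noisy, and the objective may couple all $d$ variables.

Motivated by this gap, this paper determines what sparsity is worth to the best possible algorithm. The main contributions are as follows.

(a) We propose an algorithm that reconstructs the objective on a large ball from sparse gradients at random points. For $s\le4$ it needs only $O(\log(1/\varepsilon))$ network-wide exchanges. For $s=1,2,3$ it uses $\tilde O(\varepsilon^{-2})$, $\tilde O(\varepsilon^{-2}\min\{\sqrt d,\varepsilon^{-1}\})$ and $\tilde O(\varepsilon^{-3}\min\{\sqrt d,\varepsilon^{-1}\})$ samples, respectively, beyond one per node and exchange (Theorem 1).

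(b) We prove a lower bound for all randomized algorithms with unrestricted messages (Theorem 2). Its main ingredient is an exact rewriting of a hard function as a sum of functions of $s$ variables.

(c) The two bounds reveal two thresholds (Corollary 1). In subpolynomial dimension, sparsity improves the sample exponent exactly when $s\le3$. The network cost falls from $D\varepsilon^{-2}$ to $D$ at the optimal sample exponent exactly when $s\le4$.

**Notations:** $\|\cdot\|$ is the Euclidean norm, $e_1$ is the first unit vector, $x_S$ is the restriction of $x$ to the coordinates in $S$, and $t_+=\max\{t,0\}$. We write $\mathrm{Clip}(t,c)=\max\{\min\{t,c\},-c\}$. The sparsity $s$ is fixed throughout. The notation $\tilde O$ hides constants and powers of logarithms of the parameters, including $d$; both may depend on $s$.

## II. Problem Formulation

Consider a connected undirected graph with $n\ge2$ nodes and diameter $D$. The nodes seek a stationary point of

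$$f(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad f_i(x)=\mathbb E_{\xi_i}[F_i(x,\xi_i)],\qquad x\in\mathbb R^d .$$

The losses and the sample distributions may differ between nodes.

**Assumption 1.** Each $\nabla f_i$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.

**Assumption 2.** Each sample $\xi$ carries a set $S(\xi)$ of at most $s$ coordinates. The function $F_i(\cdot,\xi)$ is continuously differentiable, depends only on $x_{S(\xi)}$, and satisfies $\|\nabla F_i(x,\xi)\|\le G$ for all $x$.

**Remark 1.** Smoothness and bounded stochastic gradients are the assumptions of [5]. Sparsity is not formalized there, and we use the sparse-data model of [2], [3]. Assumption 2 implies that the stochastic gradients are unbiased, that $\|\nabla f\|\le G$, and that

$$|f(x)-f(y)|\le\sqrt s\,G\,\|x-y\|_\infty . \tag{1}$$

In one *round*, each node chooses a point $x$, draws a fresh independent sample $\xi$, and observes $S(\xi)$ and $\nabla F_i(x,\xi)$. It then exchanges arbitrary messages with its neighbors. Thus each sample is queried once, as in [5]. Local computation is free, and the graph and the parameters are known.

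At the end, node $i$ outputs $x_i$. With $\bar x=\frac1n\sum_ix_i$, the optimality gap used in [5] is

$$\mathbb E\Big[\|\nabla f(\bar x)\|^2+\frac1n\sum_{i=1}^n\|x_i-\bar x\|^2\Big]. \tag{2}$$

Let $T^*(\varepsilon)$ be the least number of rounds in which some randomized algorithm makes (2) at most $\varepsilon^2$ on every instance satisfying Assumptions 1 and 2. We assume $\varepsilon\le G$, since otherwise every point qualifies.

The next assumption is used only for the lower bound. It holds, with an absolute constant $c_0>0$, for paths, rings, square grids and complete graphs.

**Assumption 3.** There are node sets $\mathcal P$ and $\mathcal Q$, each of size at least $c_0n$, at distance $D'\ge c_0D$ from each other.

## III. Algorithm Design

The algorithm repeatedly calls a subroutine $\mathrm{Search}(x,r,e,\psi)$. For a known $\varepsilon$-Lipschitz function $\psi$, this subroutine minimizes $f+\psi$ over the ball of radius $r$ about $x$, with error $e$ and failure probability $p$. It has four ingredients.

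**Partition.** Put

$$\Theta=6+60\varepsilon r/e+30r\sqrt{L/e},\qquad \lambda_a=6r\,3^{-a}.$$

Let $k$ be the least integer with $3^k\ge\Theta$. Let $A$ be the least positive integer with $\sqrt sG\lambda_A\le e/10$.

For $0\le a\le A$, split $[-3r,3r)$ into $3^a$ half-open intervals of length $\lambda_a$, called the intervals of level $a$. Let $C_a$ be the central one. Let $\mathrm{dep}(z)$ be the largest $b\le A$ with $z\in C_b$. Let $I_a(z)$ be the interval of level $\min\{a,\mathrm{dep}(z)+k\}$ that contains $z$.

For $\|y\|\le2r$, call coordinate $j$ *large* if $\mathrm{dep}(y_j)+k\le A$. Obtain $y^\circ$ from $y$ by moving each large coordinate to the midpoint of $I_A(y_j)$.

**Sampling.** Let $q$ be the average of the uniform densities on $C_0,\dots,C_A$. Every query is made at $x+Z$, where $Z$ is fresh and has independent coordinates of density $q$.

**Estimator.** Fix $y$ and $a<A$. Let $u_j$ and $u_j'$ be the uniform densities on $I_a(y_j)$ and $I_{a+1}(y_j)$. For $S=S(\xi)$, define a vector field on $\mathbb R^S$ by

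$$[\mathcal K(z)]_j=\Big(\int_{-\infty}^{z_j}(u_j-u_j')\Big)\prod_{l\in S,\,l<j}u'_l(z_l)\prod_{l\in S,\,l>j}u_l(z_l).$$

For $0\le b\le a$, a sample yields

$$Y_{a,b}(y)=\mathbf 1\Big\{\max_{j\in S}\min\{a,\mathrm{dep}(y_j)\}=b\Big\}\,\frac{\langle\mathcal K(Z_S),[\nabla F_i(x+Z,\xi)]_S\rangle}{\prod_{j\in S}q(Z_j)},$$

which is taken to be zero if $S$ is empty. Set

$$V_{a,b}=s9^sG^2\lambda_a^2(A+1)^s\,3^{a-b}\,3^{(s-1)\min\{a,k\}},$$

$$H_b=\min\{d,4\cdot9^b\}\ln(2d3^A)+\ln(2A^2/p).$$

Let $N$ be the least multiple of $n$ exceeding $1600A^4e^{-2}\max_{a,b}V_{a,b}H_b$. Each node takes $N/n$ samples and floods the triples $(S,Z_S,[\nabla F_i]_S)$ through the network. After $N/n+D$ rounds, every node knows the surrogate

$$\hat f(y)=\sum_{0\le b\le a<A}\frac1N\sum_{t=1}^N\mathrm{Clip}\Big(Y^{(t)}_{a,b}(y),\sqrt{NV_{a,b}/H_b}\Big).$$

**Minimization.** Using a common deterministic rule, all nodes choose $\hat y$ that minimizes $\hat f(y)+\psi(x+y^\circ)$ over $\|y\|\le2r$ to within $e/5$. The subroutine returns the point $x^+=x+\hat y^\circ$ and the estimated decrease $\gamma=\hat f(0)-\hat f(\hat y)$.

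The full method has one parameter $R\ge1$, which trades samples against communication.

**Algorithm 1: Distributed multiscale search**

1. Set $g=R\varepsilon^2/L$, $M=\lceil\log_2(16R)\rceil$, $\eta=\varepsilon/(4M)$, $M_0=\lceil3\Delta/g\rceil+1$, $p=\varepsilon^2/(2G^2(M_0+M))$ and $x=0$.
2. Repeat at most $M_0$ times: call $\mathrm{Search}(x,8g/\eta,g/4,0)$. If $\gamma\ge g/2$, set $x=x^+$. Otherwise leave the loop.
3. Set $x_0=x$ and $\psi_0=0$. For $t=0,\dots,M-1$, put $g_t=2^{-t}g$ and $\psi_{t+1}=\psi_t+\eta\|\cdot-x_t\|$. Let $x_{t+1}$ be the point returned by $\mathrm{Search}(x_t,g_t/\eta,g_t/2,\psi_{t+1})$.
4. Every node outputs $x_M$.

**Remark 2.** Step 3 is an algorithmic form of Ekeland's principle [14]. It is related to recursive regularization [15] and to the notion of unreachable points in [11]. The surrogate combines the classical chaining method with truncated means [16]. Minimizing it may take exponential time, so Algorithm 1 establishes oracle and communication complexity only.

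## IV. Convergence Analysis

### A. Upper bound

Define $\Gamma_1(R)=1$, and $\Gamma_s(R)=R^{(s-2)/2}\min\{d,R\}^{1/2}$ for $s\ge2$.

**Lemma 1 (Accuracy of the surrogate).** Under Assumptions 1 and 2, we have $N\le n+\tilde O((Gr/e)^2\Gamma_s(\Theta^2))$. There is a constant $c$ such that, with probability at least $1-p$,

$$|\hat f(y)+c-f(x+y^\circ)|\le e/4\qquad\text{for all }\|y\|\le2r .$$

*Proof.* See Appendix B-I. ∎

**Lemma 2 (Output of the subroutine).** On the event of Lemma 1, we have $\|x^+-x\|\le3r$, $|\gamma-(f(x)-f(x^+))|\le e/2$, and

$$(f+\psi)(x^+)\le\min_{\|v\|\le r}(f+\psi)(x+v)+e .$$

*Proof.* See Appendix B-II. ∎

**Theorem 1.** Suppose Assumptions 1 and 2 hold. For every connected graph, every $d$ and every $R\ge1$, Algorithm 1 makes the gap (2) at most $\varepsilon^2$ within

$$\tilde O\Big(\Big(1+\frac{L\Delta}{R\varepsilon^2}\Big)\Big(D+\frac{G^2\,\Gamma_s(R)}{n\varepsilon^2}\Big)\Big)$$

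rounds.

*Proof.* There are at most $M_0+M$ calls. In each of them, $r/e=O(M/\varepsilon)$ and $\Theta=O(M\sqrt R)$. Lemma 1 therefore gives the number of rounds.

Assume that all calls succeed. Each move in Step 2 lowers $f$ by at least $3g/8$, so the loop ends with $\gamma<g/2$. Let $\Omega$ be the ball of radius $8g/\eta$ about $x_0$, and let $\varphi_t=f+\psi_t$. We claim that

$$\varphi_t(x_t)\le\min_\Omega\varphi_t+2^{-t}g. \tag{3}$$

For $t=0$ this follows from Lemma 2, since $g/2+g/8+g/4<g$. Suppose (3) holds for $t$. Every $y\in\Omega$ with $\|y-x_t\|>g_t/\eta$ satisfies

$$\varphi_{t+1}(y)>\varphi_t(y)+g_t\ge\varphi_{t+1}(x_t).$$

Hence $\min_\Omega\varphi_{t+1}$ is at least the minimum of $\varphi_{t+1}$ over the ball of radius $g_t/\eta$ about $x_t$. Lemma 2 gives (3) for $t+1$.

We also have $\|x_M-x_0\|\le6g/\eta$. A step of length $\varepsilon/(2L)$ from $x_M$ along $-\nabla f(x_M)$ therefore stays in $\Omega$. Since $\psi_M$ is $(\varepsilon/4)$-Lipschitz, smoothness and (3) give

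$$-\frac{\varepsilon^2}{16L}\le\frac{\varepsilon}{2L}\Big(-\|\nabla f(x_M)\|+\frac\varepsilon4+\frac\varepsilon4\Big).$$

Thus $\|\nabla f(x_M)\|\le5\varepsilon/8$. Some call fails with probability at most $\varepsilon^2/(2G^2)$, and the consensus error is always zero. So (2) is at most $(25/64+1/2)\varepsilon^2$. ∎

### B. Lower bound

From now on $L,G,\Delta$ and $c_0$ are fixed, and constants may depend on them. Auxiliary symbols in this subsection are independent of those used for the upper bound. We compare $T^*$ with

$$\Phi_s=\min_{1\le R\le\varepsilon^{-2}}\ \frac1{R\varepsilon^2}\Big(D+\frac{R^{(s-2)_+/2}}{n\varepsilon^2}\Big). \tag{4}$$

**Lemma 3 (Cost of learning one bit).** Under Assumption 3, for every $s\ge1$ and all small $\varepsilon$, $T^*(\varepsilon)=\Omega(D+1/(n\varepsilon^2))$.

*Proof.* See Appendix C-I. ∎

For $s\ge3$ we build a function whose stationary points reveal the last of many secret keys. An algorithm can learn the keys one after another, or it can search $\mathbb R^s$ blindly for the place where a later key is stored. Formula (4) balances these two options. The use of a chain of hidden vectors follows [7], [8], and its division between distant nodes follows [9].

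**Scales and keys.** Fix integers $h\ge2$ and $h_0\ge6$. Let $K$ be a large power of $4$. All asymptotics are for $K\to\infty$. Put

$$\Lambda_\ell=256^\ell K^{h_0+\ell},\qquad \mu_\ell=\Lambda_\ell K^{-3/2},\qquad r_\ell=\Lambda_\ell K^{-3},$$

$$\rho_\ell=\sqrt{K\Lambda_\ell},\qquad m_\ell=s\log_2\frac{r_\ell}{2\rho_\ell}.$$

For $\ell\ge1$, the numbers $r_\ell\ge16\rho_\ell$ are powers of two, and $m_\ell=O(\log K)$.

Consider a tree whose root has level $h+1$. A vertex $\nu$ of level $\ell+1\ge2$ has children $\nu1,\dots,\nu K$ of level $\ell$, except that a $K$-th child has no children. Each child $\nu k$ with $k\ge2$ receives an independent uniform *key* $u_{\nu k}\in\{\pm1\}^{m_\ell}$. The key of the last child of the root is the *final key*.

**The hard function.** Level $\ell\le h$ has a *clock* $\tau_\ell\in\mathbb R$ and two *registers* $z_\ell^0,z_\ell^1\in\mathbb R^{m_\ell}$. The actual coordinates are these variables multiplied by $r_\ell$.

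Let $\theta=0$ on $(-\infty,1]$, $\theta=1$ on $[2,\infty)$, and $\theta(1+t)=3t^2-2t^3$ for $0\le t\le1$. Then $\theta(1-\theta)\le\theta'\le3/2$. We also fix the following functions, each with an $O(1)$-Lipschitz derivative.

- $\omega(t)=\theta(6t)\theta(6-6t)$. It equals $1$ on $[\frac13,\frac23]$, vanishes outside $(\frac16,\frac56)$, and has $|\omega'|\le9$.
- $V:\mathbb R\to[0,K+3]$ is nondecreasing and $1$-Lipschitz, with $V(\tau)=\tau+1$ on $[0,K+1]$.
- $U\ge0$ has $U(1/2)=0$ and $U'(\tau)=\mathrm{Clip}(2\tau-1,1)$.
- $b$ is even, with $b(0)=0$ and $b'(z)=\theta(z-1)$ for $z\ge0$.

Let $\nu$ have children of level $\ell$, and write $\tau=\tau_\ell$. For $k\ge2$, with $u=u_{\nu k}$ and $z=z_\ell^{k\bmod2}$, define the *match* and the *hint*

$$a_k=\prod_j\theta(u_jz_j),\qquad H_k=\frac1{m_\ell}\sum_j\theta\Big(\frac32+\frac{u_jz_j}8\Big).$$

Set $a_1=1$ and $H_1=0$. With $\vartheta_k=\theta(3(\tau-k))$, define a partition of unity by

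$$\beta_1=1-\vartheta_1,\qquad \beta_k=\vartheta_{k-1}-\vartheta_k\quad(1<k<K),\qquad \beta_K=\vartheta_{K-1}.$$

Put $W=0$ and $E=1$ at vertices of level $1$. Recursively, let $E_\nu=\vartheta_Ka_K$ and

$$W_\nu=2\Lambda_\ell V(\tau)\sum_{k=1}^K\beta_ka_k+\sum_{k=1}^{K-1}\omega(\tau-k)\big[a_kW_{\nu k}+\mu_\ell a_kE_{\nu k}H_{k+1}+\mu_\ell a_{k+1}H_k\big]. \tag{5}$$

Here $E_{\nu k}$ signals that the subtree of $\nu k$ is finished, and it switches on the hint for the next key. The hard function is

$$f_0=\sum_{\ell=1}^h\Big[\Lambda_\ell U(\tau_\ell)+r_\ell\sum_{c\in\{0,1\}}\sum_jb(z^c_{\ell,j})\Big]-W_{\rm root}.$$

We call the first sum the *background*. By induction, $0\le W_\nu\le3K\Lambda_\ell$.

**Lemma 4 (Stationarity reveals the final key).** For large $K$, at every point with $\|\nabla f_0\|<1$, the sign vector of $z_h^0$ is the final key.

*Proof.* See Appendix C-II. ∎

**Making the function sparse.** Give each vertex an *address* in $\mathbb R^s$ by

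$$p_{\rm root}=0,\qquad p_{\nu k}=p_\nu+kr_\ell e_1+\rho_\ell\,\mathrm{dig}(u_{\nu k}).$$

Here $\mathrm{dig}$ reads a key as $s$ binary integers in $[0,r_\ell/(2\rho_\ell))$. The last term is omitted for $k=1$.

The *record* of $\nu k$ consists of its address, its *class* (first child, even index, or odd index at least $3$), and the following keys:

- $u_{\nu(k-1)}$, if $k\ge3$;
- $u_{\nu(k+1)}$, if $\nu k$ has level $1$ and $k<K$;
- the key of the next sibling of $\nu$, if $k=K$ and $\nu$ is not the root.

**Lemma 5 (Sparse realization).** There is a function $\tilde f(x,w)=\sum_{j=1}^J\phi_j(x,w)$, where $x$ is the variable of $f_0$, such that $J$ and the dimension are $(\log K)^{O(1)}$. The following hold for some $\lambda=K^{o(1)}$ independent of the keys.

(a) Each $\phi_j$ depends on a key-independent set $S_j$ of at most $s$ coordinates. Its gradient is $\lambda$-Lipschitz and bounded by $\lambda\rho_h$.

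(b) $\tilde f(0)-\inf\tilde f\le\lambda\rho_h^2$, and $\|\nabla f_0(x)\|\le\lambda\|\nabla\tilde f(x,w)\|$ everywhere.

(c) Each $\phi_j$ depends on the keys only through the records of at most one level and class. It remains defined when any set of records is deleted.

(d) For each point $y$ and level $\ell$, there is a key-independent union of at most $J$ cubes of side $2\rho_\ell$ in $\mathbb R^s$ with the following property. Say that $y$ *touches* a record of level $\ell$ if its address lies in this union. Deleting records that $y$ does not touch leaves every $\nabla\phi_j(y)$ unchanged. Deleting any records of level $\ell$ changes it by at most $\lambda\rho_\ell$.

*Proof.* See Appendix C-III. ∎

**The instance.** Let $L'=c_0L/(\lambda J)$ and

$$\bar\phi_j(y)=\frac{(4\lambda\varepsilon)^2}{L'}\,\phi_j\Big(\frac{L'y}{4\lambda\varepsilon}\Big).$$

Assign to $\mathcal P$ the indices $j$ that use the records of first children of level $1$. Assign all other indices to $\mathcal Q$.

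A sample is $\xi=(j,\zeta)$, with $j$ uniform and $S(\xi)=S_j$. The coordinates of $\zeta$ are independent. Each is $G/(2\sqrt s)$ times a variable with density $\cos^2(\pi t/2)$ on $[-1,1]$. For $i\in\mathcal P$, put

$$F_i(y,\xi)=\frac{nJ}{|\mathcal P|}\,\bar\phi_j(y)\,\mathbf 1\{j\text{ is assigned to }\mathcal P\}+\langle\zeta,y_{S_j}\rangle . \tag{6}$$

Define $F_i$ in the same way for $\mathcal Q$. The other nodes keep only the noise term. Then $f=\sum_j\bar\phi_j$.

**Lemma 6 (The final key stays hidden).** Let $t_1$ be a positive integer and $t_\ell=t_1(K/4)^{\ell-1}$. Suppose Assumption 3 holds, $d$ is at least the dimension in Lemma 5, and

(i) $\Lambda_h\le\varepsilon^{-2}K^{-2}$;

(ii) $t_\ell\le\varepsilon^{-2}\Lambda_\ell^{s/2-1}K^{-5s}$ for $1\le\ell\le h$;

(iii) $t_1\le\max\{nD',\ \varepsilon^{-2}/(K^2\Lambda_1)\}$.

Then $T^*(\varepsilon)\ge t_h/n$ for all large $K$.

*Proof.* See Appendix C-IV. ∎

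**Theorem 2.** Fix $s,L,G,\Delta,c_0$ and $\delta>0$. There are $C$ and $\varepsilon_0>0$ such that, for all $\varepsilon\le\varepsilon_0$, all $d\ge(\log(1/\varepsilon))^C$ and every graph satisfying Assumption 3,

$$T^*(\varepsilon)\ge\varepsilon^{\delta}\,\Phi_s .$$

*Proof.* For $s\le2$, Lemma 3 suffices. Let $s\ge3$ and $X=\varepsilon^{-2}$. Fix an integer $\bar h\ge10s$ with $2(5s+10)/\bar h<\delta$. Let $K$ be the largest power of $4$ with $K^{\bar h}\le X$. It is enough to show that $T^*=\Omega(K^{-5s-10}\Phi_s)$.

For $6\le h_0\le\bar h-5$, take $h=\bar h-h_0-3$. Then (i) holds and $t_h=\Omega(t_1XK^{-h_0-4})$. Only finitely many pairs $(h_0,h)$ occur, so all constants are uniform.

*Sampling cost.* Take $h_0=6$. Let $t_1=\lfloor XK^{-5s}\rfloor$ if $s\ge4$, and $t_1=\lfloor X^{1/2}K^{-15}\rfloor$ if $s=3$. Condition (iii) is immediate, and (ii) follows from $K^\ell\le\Lambda_\ell\le X$. Lemmas 3 and 6 give

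$$T^*=\Omega\big(D+K^{-5s-10}X^{\min\{s,4\}/2}/n\big).$$

Taking $R=X$ in (4), this settles $s\in\{3,4\}$, and also $s\ge5$ with $nD\ge X^{s/2}$. Taking $R=1$, it settles $s\ge5$ with $nD\le X$.

*The trade-off.* Let $s\ge5$ and $X<nD<X^{s/2}$. Define $R\in(1,X)$ by $nD=XR^{s/2-1}$, so that $\Phi_s\le2DX/R$. Let $h_0\ge6$ be minimal with $K^{h_0}\ge R$.

If $h_0>\bar h-5$, then $X/R=O(K^5)$ and Lemma 3 suffices. Otherwise take $t_1=\lfloor nDK^{-5s}\rfloor\le nD'$. Condition (ii) holds because $R^{s/2-1}K^\ell\le\Lambda_\ell^{s/2-1}$. Since $K^{h_0}\le K^6R$, Lemma 6 gives $T^*=\Omega(K^{-5s-10}DX/R)$. ∎

Combining the two theorems yields the characterization.

**Corollary 1.** Under the conditions of Theorem 2,

$$\varepsilon^\delta\,\Phi_s\le T^*(\varepsilon)\le\tilde O\big(\min\{\sqrt d\,\Phi_s,\ \Phi_{s+1}\}\big).$$

In particular, suppose $d=\varepsilon^{-o(1)}$ grows faster than every power of $\log(1/\varepsilon)$. Then $T^*(\varepsilon)$ equals $\Phi_s$ up to a factor $\varepsilon^{\pm o(1)}$. The order of $\Phi_s$ is as follows.

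| Sparsity and network | Rounds |
|---|---|
| $s\le2$ | $\varepsilon^{-2}/n+D$ |
| $s=3$ | $\varepsilon^{-3}/n+D$ |
| $s=4$ | $\varepsilon^{-4}/n+D$ |
| $s\ge5$, $nD\le\varepsilon^{-2}$ | $\varepsilon^{-4}/n$ |
| $s\ge5$, $\varepsilon^{-2}\le nD\le\varepsilon^{-s}$ | $D\varepsilon^{-2}(nD\varepsilon^2)^{-2/(s-2)}$ |
| $s\ge5$, $nD\ge\varepsilon^{-s}$ | $D$ |

*Proof.* Use $\Gamma_s(R)\le\min\{\sqrt d\,R^{(s-2)_+/2},R^{(s-1)/2}\}$ in Theorem 1. For $s\le4$, both terms in (4) are nonincreasing in $R$. For $s\ge5$, the first decreases and the second increases, and we balance them within $[1,\varepsilon^{-2}]$. ∎

**Remark 3.** Theorem 2 covers the algorithms of [4], [5], and any other use of adaptive stepsizes, momentum or gradient tracking in this oracle model. Suppose samples involve four coordinates and $nD\le\varepsilon^{-2}$. Then none of these methods improves the worst-case exponent of minibatch stochastic gradient descent.

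**Remark 4.** When $d$ is a power of $1/\varepsilon$, the bounds still match for $s=1$, and for $s\ge4$ with $nD\le\varepsilon^{-2}$. We do not determine in general whether the factor $\min\{d,R\}^{1/2}$ in Theorem 1 is necessary. The lower bound does not cover algorithms that query one sample at several points.

## V. Conclusion

This paper characterized the cost of distributed stochastic non-convex optimization with bounded sparse gradients, up to subpolynomial factors in subpolynomial dimension. Sparsity lowers the sample exponent only for $s\le3$. It removes the factor $\varepsilon^{-2}$ from the network cost for $s\le4$, and gives a trade-off for larger $s$. The exact dependence on a polynomially large dimension remains open. So does the question of which of these gains can be achieved in polynomial time.

## Appendix A: Auxiliary Lemmas

Lemmas 7 and 9 are standard, and Lemma 8 is a variant of sup-inf convolution [17]. We include their proofs.

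**Lemma 7.** Let $Y_1,\dots,Y_N$ be independent with $\mathbb EY_t^2\le V$, and let $c=\sqrt{NV/H}$. With probability at least $1-2e^{-H}$,

$$\Big|\frac1N\sum_t\big(\mathrm{Clip}(Y_t,c)-\mathbb EY_t\big)\Big|\le4\sqrt{VH/N}.$$

*Proof.* Clipping changes each mean by at most $V/c$. Bernstein's inequality bounds the remaining deviation by $\sqrt{2VH/N}+4cH/(3N)$. ∎

Call a function *$B$-tame* if its gradient is bounded by $B$ and is $B$-Lipschitz. Let $\mathrm{Hub}(t)=t^2$ for $|t|\le1$, and $\mathrm{Hub}(t)=2|t|-1$ otherwise.

**Lemma 8.** Let $P$ be $B$-tame, and define

$$P^\sharp(w)=\max_v\{P(v)-B\|v-w\|^2\},\qquad\tilde P(y,w)=P^\sharp(w)+B\sum_j\mathrm{Hub}(w_j-y_j).$$

Then $P^\sharp$ is $2B$-tame, and $\sup|P^\sharp|\le\sup|P|$. The gradient $\nabla P^\sharp(w)$ depends only on $P$ within distance $1/2$ of $w$. Moreover,

$$\min_w\tilde P(y,w)=P(y),\qquad\|\nabla_y\tilde P(y,w)-\nabla P(y)\|\le3\|\nabla_w\tilde P(y,w)\| .$$

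*Proof.* The maximization is strongly concave. Its solution $v=v(w)$ satisfies $\nabla P(v)=2B(v-w)$. Hence $\|v-w\|\le1/2$, the map $v(\cdot)$ is $2$-Lipschitz, and $\nabla P^\sharp(w)=\nabla P(v)$. Together with $P(w)\le P^\sharp(w)\le\sup P$, this gives the claims about $P^\sharp$.

We have $\nabla_y\tilde P+\nabla_w\tilde P=\nabla P(v)$. If $\|w-y\|_\infty\le1$, then $\nabla_w\tilde P=2B(v-y)$. Otherwise $\|\nabla_w\tilde P\|\ge B$. In both cases $\|\nabla P(v)-\nabla P(y)\|\le2\|\nabla_w\tilde P\|$, which proves the inequality.

Finally, $\tilde P$ is coercive in $w$. At a critical point in $w$ we have $v=y$, and the value is $P(y)$. ∎

For densities $p$ and $p'$, the *affinity* is $\int\sqrt{pp'}$. The squared Hellinger distance is one minus the affinity.

**Lemma 9.** (a) Consider two adaptive experiments with the same hidden variable and the same query rule. Suppose their answer laws at step $t$ have squared Hellinger distance at most $c_t$, a function of the hidden variable and the history. Then the joint laws of the hidden variable and the transcript differ by at most $3(\mathbb E\sum_tc_t)^{1/3}$ in total variation. The expectation may be taken in either experiment.

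(b) If $\zeta$ has independent coordinates of density $\cos^2(\pi t/2)$ on $[-1,1]$, then $\zeta$ and $\zeta+v$ have squared Hellinger distance at most $\pi^2\|v\|^2/8$.

*Proof.* (a) Stop both experiments before the running sum of the $c_t$ would exceed $\eta\in(0,1)$. By backward induction, the stopped laws have affinity at least $1-\eta$, so their total variation distance is at most $\sqrt{2\eta}$. An early stop has probability at most $\mathbb E\sum_tc_t/\eta$. Couple the experiments and take $\eta=(\mathbb E\sum_tc_t)^{2/3}$.

(b) In one dimension, $\frac12\int(\sqrt{p(t)}-\sqrt{p(t-v)})^2dt\le\frac{v^2}2\int((\sqrt p)')^2=\pi^2v^2/8$. The squared distance is subadditive over products. ∎

## Appendix B: Proofs of Lemmas 1 and 2

### I. Proof of Lemma 1

Let $\bar f_a(y)$ be the average of $f(x+\cdot)$ over the box $\prod_jI_a(y_j)$. The value $c=\bar f_0(y)$ does not depend on $y$.

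*Mean.* We have $\operatorname{div}\mathcal K=\prod_{j\in S}u_j-\prod_{j\in S}u_j'$. Integrate by parts and use that $F_i(\cdot,\xi)$ depends only on the coordinates in $S$. The mean of $\sum_bY_{a,b}(y)$, averaged over the nodes, is then $\bar f_{a+1}(y)-\bar f_a(y)$.

*Second moment.* Let $b_j=\min\{a,\mathrm{dep}(y_j)\}$. Then $I_a(y_j)\subset C_{b_j}$, so

$$|I_a(y_j)|\min_{I_a(y_j)}q\ \ge\ \frac{3^{-\min\{a-b_j,k\}}}{A+1}.$$

The field $\mathcal K$ is supported on the box $\mathcal B=\prod_{j\in S}I_a(y_j)$. Its $j$-th component vanishes unless $|I_a(y_j)|=\lambda_a$, and is bounded by $3^s\lambda_a/\mathrm{vol}(\mathcal B)$. When $\max_jb_j=b$, it follows that

$$\mathbb E[Y_{a,b}(y)^2\mid\xi]\le s9^sG^2\lambda_a^2\prod_{j\in S}(A+1)3^{\min\{a-b_j,k\}}\le V_{a,b}.$$

Otherwise $Y_{a,b}(y)=0$.

*Counting.* If $\mathrm{dep}(y_j)\le b<A$, then $|y_j|\ge r3^{-b}$. At most $\min\{d,4\cdot9^b\}$ coordinates have this property. List them together with the level-$A$ intervals that contain them.

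This list determines $Y_{a,b}(y)$ as a function of the sample. Indeed, if $b<a$, an unlisted coordinate in $S$ makes the indicator zero. If $b=a$, every unlisted coordinate has $I_a=C_a$ and $I_{a+1}=C_{a+1}$.

There are at most $(2d3^A)^{\min\{d,4\cdot9^b\}}$ lists. By Lemma 7, a union bound and the choice of $N$, with probability at least $1-p$,

$$|\hat f(y)+c-\bar f_A(y)|\le e/10\qquad\text{for all }\|y\|\le2r .$$

*Bias.* A large coordinate has $|I_A(y_j)|\le6|y_j|/\Theta$. Every other coordinate has $|I_A(y_j)|=\lambda_A$. With $\varrho=6r/\Theta$, we get

$$\|y^\circ-y\|\le\varrho\le r,\qquad L\varrho^2\le e/25,\qquad\varepsilon\varrho\le e/10. \tag{7}$$

Take a uniform point of $\prod_jI_A(y_j)$, and reset its non-large coordinates to those of $y$. By (1), this changes $f$ by at most $e/10$. The resulting point has mean $y^\circ$ and lies within $\varrho$ of $y^\circ$. Smoothness gives $|\bar f_A(y)-f(x+y^\circ)|\le e/10+e/50$. The total error is below $e/4$.

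*Sample size.* Put $t=3^a$. Since $3^{-b}\min\{d,9^b\}\le\min\{\sqrt d,t\}$,

$$V_{a,b}H_b=\tilde O\big(G^2r^2\,t^{-1}\min\{t,\Theta\}^{s-1}\min\{\sqrt d,t\}\big).$$

For $s=1$ this is $\tilde O(G^2r^2)$. For $s\ge2$, treating $t\le\Theta$ and $t>\Theta$ separately gives $\tilde O(G^2r^2\Theta^{s-2}\min\{\sqrt d,\Theta\})$. ∎

### II. Proof of Lemma 2

The first two claims follow from (7), Lemma 1 and $0^\circ=0$.

Given $\|v\|\le r$, let $y$ be obtained from $v$ by a step of length $\varrho$ along $-\nabla f(x+v)$. Take $y=v$ if this gradient vanishes. Then $\|y\|\le2r$, $\|y^\circ-v\|\le2\varrho$ and $\langle\nabla f(x+v),y^\circ-v\rangle\le0$. Therefore

$$(f+\psi)(x+y^\circ)\le(f+\psi)(x+v)+2L\varrho^2+2\varepsilon\varrho\le(f+\psi)(x+v)+0.28e .$$

Add twice the surrogate error $e/4$ and the minimization error $e/5$. The total is below $e$. ∎

## Appendix C: Proofs of Lemmas 3–6

### I. Proof of Lemma 3

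Let $c=\min\{L,\Delta,G/4\}$ and $C^2=16(1+L^2/c_0)$. Let $t$ be the first coordinate of $x$, and let $\zeta$ be one noise coordinate as in (6). Consider the two instances

$$F_i^\pm(x,\zeta)=c\sqrt{1+t^2}+\zeta t\pm\mathbf 1\{i\in\mathcal P\}\frac n{|\mathcal P|}C\varepsilon t .$$

Both are admissible for small $\varepsilon$. Their global gradients differ by $2C\varepsilon$ everywhere.

If (2) is at most $\varepsilon^2$, then a uniformly chosen $i\in\mathcal Q$ has $\mathbb E\|\nabla f(x_i)\|^2\le C^2\varepsilon^2/8$. Its output therefore identifies the sign with probability at least $7/8$. This is impossible in fewer than $D'$ rounds. By Lemma 9, it also requires $\Omega(\varepsilon^{-2})$ queries in total. ∎

### II. Proof of Lemma 4

Define the *force* on a clock or register entry as minus the derivative of $f_0$ in that variable. At the given point, every force of level $\ell$ is smaller than $r_\ell$ in absolute value. Let $\gamma=K^{-5/4}$. We prove the following by induction on $\ell$.

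*Claim.* Let $\nu$ have children of level $\ell$. Suppose that, with the higher levels frozen, $f_0$ equals the background minus $wW_\nu+w'E_\nu$, up to a constant. Suppose also that $1-(h-\ell)\gamma\le w\le1$ and $0\le w'\le\mu_{\ell+1}$. Then $E_\nu\ge1/2$.

At the root, $w=1$ and $w'=0$. The claim then gives $a_K>0$, which proves the lemma.

We drop the subscript $\ell$. The force on the clock is

$$2w\Lambda\Big(V'\sum_k\beta_ka_k+V\sum_k\beta_k'a_k\Big)-\Lambda U'+\mathrm{err}, \tag{8}$$

where $|\mathrm{err}|\le9(3\Lambda/256+2\mu)+5\mu_{\ell+1}\le\Lambda/8$. If $\tau\le1$, then $\beta_1=a_1=1$, and (8) is at least $\Lambda/2>r$. Hence $\tau>1$, $U'=1$ and $V\ge2$.

Key $k$ is in use only when $|\tau-k|<5/6$, or when $k=K$ and $\tau>K-5/6$. So each register is compared with at most one key $u$. Both $W_\nu$ and $E_\nu$ are nondecreasing in each $u_jz_j$. If $u_jz_j<2$, the background force in direction $u_j$ is also nonnegative. Thus the forces on such an entry cannot cancel. This has two consequences for $k\ge2$, both trivial for $k=1$.

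**(F1)** *If $a_k\le1-\gamma$, then $\beta_ka_k\le\gamma$.* Since $\theta'\ge\theta(1-\theta)$, the derivatives of $a_k$ in the variables $u_jz_j$ sum to at least $a_k(1-a_k)$. Only entries with $u_jz_j<2$ contribute. Hence $4w\Lambda\beta_ka_k(1-a_k)/m<r$. This gives $\beta_ka_k\le mK^{-7/4}\le\gamma$.

**(F2)** *If $H_k$ has coefficient at least $\gamma\mu/2$ in $wW_\nu$, then $a_k=1$.* Otherwise some $u_jz_j<2$. If $u_jz_j\le-3$, the background exerts force $r$. On $[-3,2]$, the function $t\mapsto\theta(3/2+t/8)$ has derivative at least $1/16$, so the hint exerts force at least $\gamma\mu/(32m)>r$. Both are impossible.

*Case 1: $\tau\in[k+\frac13,k+\frac23]$ for some $1\le k<K$.* Here $\omega(\tau-k)=1$.

If $a_k>1-\gamma$, the induction hypothesis applies to $\nu k$ with weights $wa_k$ and $w\mu a_kH_{k+1}$. It gives $E_{\nu k}\ge1/2$, which for $\ell=1$ holds by definition. Then (F2) gives $a_{k+1}=1$. Conversely, if $a_{k+1}\ge\gamma$, then (F2) gives $a_k=1$. Only two possibilities remain.

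- If $a_k=a_{k+1}=1$, then (8) is at least $\Lambda/2$.
- If $a_k\le1-\gamma$ and $a_{k+1}<\gamma$, use (F1), $\beta_k'\le0$ and $\beta_{k+1}'\le5$. Then (8) is at most $2\Lambda(2\gamma+5(K+3)\gamma)-7\Lambda/8\le-\Lambda/2$.

So Case 1 cannot occur.

*Case 2: all other $\tau>1$.* A single $\beta_k$ equals $1$ near $\tau$. If $a_k\le1-\gamma$, then (F1) makes (8) at most $-\Lambda/2$. So $a_k>1-\gamma$. If $\tau\le K+1$, then (8) is at least $\Lambda/2$. So $\tau>K+1$, $k=K$ and $E_\nu=a_K\ge1/2$. ∎

### III. Proof of Lemma 5

**Step 1: formulas with tables.** Let $\chi_0:\mathbb R^s\to[0,1]$ be a product of smooth univariate bumps, supported in $[-\frac18,\frac18]^s$, with $\chi_0(0)=1$. For a *table* $\alpha:\mathbb Z^s\to\{0,1\}$, put

$$N_\alpha(y)=\sum_{p\in\mathbb Z^s}\alpha(p)\chi_0(y-p).$$

A *formula* is an expression tree whose leaves are variables. Each gate is either a key-independent $O(1)$-tame function of at most two arguments, or some $N_\alpha$ applied to table-free formulas.

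We show that $W_{\rm root}$ is a sum of $O(\log K)$ terms $\rho_\ell^2\Psi(x/\rho_\ell)$. Each $\Psi$ is a formula of depth $O(\log\log K)$ whose tables use records of level at least $\ell$.

Unroll (5). Every summand belongs to a vertex, say of level $\ell$ and with indices $k_h,\dots,k_\ell$. It is the product of the following factors:

- a coefficient $O(\rho_\ell^2)$;
- at each level $j\ge\ell$, a clock weight $g_{j,k_j}(\tau_j)\in[0,1]$ and the match on the path to that vertex;
- possibly one hint, whose key is stored in the record of that vertex.

For this purpose, a summand containing a nonconstant $E_{\nu k}$ belongs to the vertex $\nu kK$. Split each hint according to the position and the sign of the stored bit. Then group the summands by level, by type, and by the classes of $k_h,\dots,k_\ell$. There are $O(\log K)$ groups.

Within one class, the intervals on which different keys are in use are separated by gaps of length $1/3$. So there is an $O(1)$-tame function $\mathrm{ind}(\tau)$ that equals $k$ wherever key $k$ of that class is in use. For the register $z$ of that class at level $j$, put

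$$Z_j=\prod_i\big(\theta(z_i)+\theta(-z_i)\big),\qquad O_j=r_j\,\mathrm{ind}(\tau_j)\,e_1+\rho_j\,\mathrm{dig}(z),$$

where $\mathrm{dig}$ now uses $\theta(z_i+1)$ as the $i$-th binary digit. For first children, put $Z_j=1$ and $O_j=r_je_1$. The match with a key $u$ equals $Z_j\mathbf 1\{\operatorname{sign}z=u\}$.

Apart from its coefficient and a possible univariate hint factor, the sum over a group equals

$$\prod_{j=\ell}^h\Big(\sum_{k\text{ in the class at level }j}g_{j,k}(\tau_j)\Big)\,Z_j\,N_{\alpha_j}\Big(\frac{O_h+\dots+O_j}{\rho_\ell}\Big). \tag{9}$$

Here $\alpha_j(p)=1$ if a record of level $j$ and the given class has address $\rho_\ell p$. For a hint term, $\alpha_\ell$ also requires the stored bit to have the given sign.

To verify (9), we may assume that all clock weights and all $Z_j$ are nonzero, since otherwise both sides vanish. The table arguments are then lattice points. The offsets of all levels below $j$ add less than $r_j/2$ to the first coordinate, and so does the key at level $j$. Hence, going down from level $h$, the first coordinate of an address determines each index in turn. The table factors therefore all equal $1$ exactly when the register signs are the keys along the path and the stored bit agrees. This proves (9).

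Since $\rho_\ell\le r_j$ for $j\ge\ell$, all univariate ingredients of (9) are $O(1)$-tame in $x/\rho_\ell$. Use balanced trees for sums and products, with a tame extension of multiplication from $[0,1]^2$. This gives depth $O(\log\log K)$.

**Step 2: reduction to $s$ variables.** We work with terms $P(q_1,\dots,q_t)$, where $t\le s$, $P$ is $B$-tame and the $q_j$ are formulas. The initial terms are the $-\Psi$. The scaling by $\rho_\ell$ is applied to old and new variables alike.

In each *generation*, use Lemma 8 to replace every unfinished term by

$$P^\sharp(w)+B\sum_j\mathrm{Hub}(w_j-q_j),$$

with fresh variables $w$ and a key-independent bound $B$. The term $P^\sharp(w)$ is finished. So is a Huber term in which $q_j$ is a variable.

If the top gate of $q_j$ is not a table, the Huber term is an $O(B)$-tame function of at most $3\le s$ formulas of smaller depth.

Suppose instead that $q_j=N_\alpha(y)$. Directly, the Huber term would have $s+1$ arguments, so we rewrite it. Let $\chi_1:\mathbb R^s\to[0,1]$ be smooth, equal to $1$ on $[-\frac14,\frac14]^s$, and supported in $(-\frac12,\frac12)^s$. Define

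$$M_\alpha(y)=\sum_p\alpha(p)(y_1-p_1)\chi_1(y-p),$$

$$Q=\mathrm{Hub}\Big(w_j-\sum_p\chi_0(y-p)\Big)-\mathrm{Hub}(w_j).$$

The sum in $Q$ is a product of univariate periodic functions, so $Q$ is a table-free formula. Also $|Q|\le2$. We have the exact identity

$$\mathrm{Hub}(w_j-N_\alpha(y))=\mathrm{Hub}(w_j)+16M_\alpha(y+Qe_1/16)-16M_\alpha(y). \tag{10}$$

Indeed, if $\|y-p\|_\infty\le1/8$ for some lattice point $p$, both arguments of $M_\alpha$ lie where it is affine, and both sides equal $\mathrm{Hub}(w_j)+\alpha(p)Q$. Otherwise $Q=N_\alpha(y)=0$.

Each term on the right of (10) is an $O(1)$-tame function of at most $s$ table-free formulas. So (10) is used at most once along each branch, and it adds $O(1)$ to the depth.

The process ends after $O(\log\log K)$ generations. Each generation multiplies $B$ and the number of terms by $O(1)$, so both remain $(\log K)^{O(1)}$. Let $\tilde f$ be the sum of the rescaled finished terms and the univariate background terms. The latter have gradients at most $K^3\le\rho_h$ and are $O(1)$-smooth. This proves (a).

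The only key-dependent terms are rescalings of $(\pm16BM_\alpha)^\sharp$. Deleting a record sets its table entries to zero. This proves (c).

By Lemma 8, the gradient of such a term at $w$ depends only on the entries $\alpha(p)$ with $\|p-w\|_\infty\le1$. Records of level $\ell$ occur only at scales $\rho_j\le\rho_\ell$. This proves (d).

**Step 3: property (b).** All formulas are $(\log K)^{O(1)}$-Lipschitz. By Lemma 8, the function before a generation is the minimum of the next one over the new variables. Its gradient norm is at most $(\log K)^{O(1)}$ times that of the next one. The product of these factors is $\exp(O((\log\log K)^2))=K^{o(1)}$, which gives the gradient inequality. Also $\inf\tilde f=\inf f_0\ge-3\rho_h^2$.

With all tables empty, every expression (9) vanishes. Then $\min_w\tilde f(0,w)$ is the background at $0$, which is at most $\Lambda_h$. Translate $w$ so that this minimum is attained at $w=0$. The translation does not depend on the keys.

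Since $|M_\alpha|\le1$, restoring the tables changes $\tilde f(0)$ by at most $(\log K)^{O(1)}\rho_h^2$. This proves (b). ∎

### IV. Proof of Lemma 6

**Admissibility.** Every function in (6) is $L$-smooth. By (i) and Lemma 5, the initial gap of $f$ is at most $\varepsilon^2\Lambda_hK^{1+o(1)}=o(1)$. The same bound holds for the squared gradient of the first term in (6), and $\|\zeta\|\le G/2$. So Assumptions 1 and 2 hold.

By Lemmas 4 and 5(b), any point with $\|\nabla f\|\le2\varepsilon$ displays the final key. An algorithm with gap at most $\varepsilon^2$ thus finds this key with probability at least $3/4$. We show that, with fewer than $t_h$ queries, it does so with probability $o(1)$.

Fix the internal randomness of the algorithm, and reveal the index $j$ in every answer. Order the queries by rounds, with $\mathcal P$ first in each round. This gives a *delay rule*: a query of $\mathcal Q$ does not depend on any answer given to $\mathcal P$ fewer than $nD'$ positions earlier.

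**Costs.** Let $\kappa_\ell=\varepsilon^2\Lambda_\ell K^{5/4}$. The *cost* of a query against a set of records is the sum of $\kappa_\ell$ over the records in the set that it touches, where $\ell$ is the level of the record. By Lemmas 5 and 9(b), this cost bounds the squared Hellinger distance caused by deleting the set. So, by Lemma 9(a), a deletion of expected total cost $o(1)$ changes probabilities by $o(1)$.

Let $\nu k$ have level $\ell$, with $k\ge2$. Call a query *blind* to $\nu k$ if it is independent of $u_{\nu k}$ given the other keys. This key translates every address in the subtree of $\nu k$ by a uniform choice among $2^{m_\ell}$ points of $\rho_\ell\mathbb Z^s$. A blind query therefore touches a given record of this subtree with probability at most $3^sJ2^{-m_\ell}$.

The weights of all records in the subtree sum to at most $2\kappa_\ell$, and $2^{-m_\ell}=(2K^{7/2})^s\Lambda_\ell^{-s/2}$. By (ii) and $s\ge3$, the expected cost of $t_\ell$ blind queries against the subtree is at most

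$$K^{5/4+7s/2-5s+o(1)}=o(K^{-3}). \tag{11}$$

*Claim.* Let $\nu$ have children of level $\ell$. Fix all keys except those strictly below $\nu$, which are uniform. For any strategy that makes $t_\ell$ consecutive queries under the delay rule, deleting the record of $\nu K$ changes the law of the transcript by $o(1)$ in total variation. The bound is uniform over strategies and fixed keys.

**Base case $\ell=1$.** If $t_1\le\varepsilon^{-2}/(K^2\Lambda_1)$, the total cost is at most $t_1\kappa_1\le K^{-3/4}$.

Otherwise $t_1\le nD'$. Delete all of $\nu2,\dots,\nu K$. This affects only the answers to $\mathcal Q$. The only remaining trace of their keys is in the record of $\nu1$, which affects only the answers to $\mathcal P$. By the delay rule, the queries of $\mathcal Q$ are now blind to all deleted vertices. By (11), this experiment is within $o(1)$ of both experiments in the claim.

**Inductive step.** For $k\ge2$, let $c_k(y)$ be the cost of $y$ against the subtree of $\nu k$, averaged over the keys strictly below $\nu k$. Among the random keys, it depends only on $u_{\nu k}$.

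Let $\sigma_k$ be the index of the first query at which the running sum of $c_k$ exceeds $K^{-2}$. Put $\bar\sigma_k=\min_{j\ge k}\sigma_j$. We show that

$$\Pr(\sigma_K\le t_\ell)=o(1). \tag{12}$$

For $2\le k<K$, let

$$\mathcal E_k=\big\{\bar\sigma_{k+1}\le\min\{t_\ell,\sigma_k+t_{\ell-1}\}\big\}.$$

Suppose $\sigma_K\le t_\ell$. In the nondecreasing sequence $\bar\sigma_2,\dots,\bar\sigma_K$, at most $K/4$ gaps exceed $t_{\ell-1}$. So at least $K/2$ of the events $\mathcal E_k$ occur. It therefore suffices to prove $\Pr(\mathcal E_k)=o(1)$ uniformly in $k$.

Stop when query number $\min\{\bar\sigma_{k+1},t_\ell,\sigma_k+t_{\ell-1}\}$ is issued, before it is answered. The event $\mathcal E_k$ is determined by this transcript and the keys of the children of $\nu$. We make three successive changes, each of which alters its probability by $o(1)$.

1. *Delete the subtree of $\nu k$ for all queries before $\sigma_k$.* In the new experiment, these queries are independent of the keys strictly below $\nu k$. Their expected cost equals their expected sum of $c_k$, which is at most $K^{-2}$.

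2. *Delete the record of $\nu kK$ from query $\sigma_k$ on.* Condition on the earlier transcript and on all keys not strictly below $\nu k$. By the first change, the remaining keys are still uniform. At most $t_{\ell-1}$ further queries are answered, so the induction hypothesis applies.

3. *Delete the subtrees of $\nu(k+1),\dots,\nu K$ throughout.* All answered queries precede $\bar\sigma_{k+1}$. As in the first change, the expected cost is at most $K\cdot K^{-2}$.

In the resulting experiment, no remaining record depends on $u_{\nu j}$ for any $j>k$. Neither does the switching rule at $\sigma_k$. If we ignore the stop at $\bar\sigma_{k+1}$, all queries are therefore blind to these vertices. By (11), Markov's inequality and a union bound,

$$\Pr(\bar\sigma_{k+1}\le t_\ell)\le K\cdot K^2\cdot o(K^{-3})=o(1).$$

This proves (12).

Since $\nu K$ has no children, $c_K$ is the exact cost against its record. Deleting that record costs at most $K^{-2}$ before $\sigma_K$. Together with (12), this proves the claim.

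**The output.** Apply the inductive step at the root. Treat $\bar x$ as one last query that is never answered, and add $1$ to its value of $c_K$ if it displays the final key.

The three changes are unaffected. In the last experiment, the addition occurs with probability at most $2^{-m_h}=o(1)$. So (12) still holds, and $\bar x$ displays the final key with probability $o(1)$.

Hence a successful algorithm makes at least $t_h$ queries, which takes at least $t_h/n$ rounds. ∎
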